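\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,framed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Loss}{\mathrm{Loss}_T}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\B}{\mathcal{B}}
\newcommand{\nb}{\bar n}

\title{Ghosts That Rarely Err:\\ Small-Loss Bounds for Stateful Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player with bandit feedback competes for $T$ rounds against stateful policies that have $N$ states in total. Feige, Koren and Tennenholtz showed that the optimal regret in this game is $T/\mathrm{polylog}(T)$. This guarantee says little when the total loss $L^*$ of the best policy is small. We ask how large $L^*$ has to be before the player can match it within a factor $\rho$.

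The answer is a power of $\log T$ whose degree is governed by the number of states. For $2\le\rho\le N^{1/100}$, the best possible bound on the player's loss is $\rho L^*+(\log T)^{\Theta(\log N/\log\rho)}$. For $\rho=1+\eps$ and large $N$, the optimal degree is $\eps^{-\Theta(1)}\log N$. Consequently, regret $o(L^*)$ is attainable against every fixed set of policies if and only if $L^*$ outgrows every power of $\log T$. The algorithms rest on a \emph{deadline lemma}, which keeps time by a loss sequence that the player cannot observe.
\end{abstract}

\section{Introduction}

An operator runs a system for $T$ rounds. In every round she selects an action and observes the loss of that action only. She has been given a few candidate controllers, each a finite state machine that reacts to the losses it sees. One of them is excellent: followed from the start, it would incur a loss only once in a long while. She does not know which one it is, and once she deviates from a controller she no longer knows what state it would be in. Can she keep her own losses about equally rare?

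\citet{FKT} introduced this game and proved that its regret is sublinear in $T$, but only by a polylogarithmic factor. Thus, if the best controller loses $\sqrt T$, their guarantee allows the operator to lose almost $T$. In the classical expert and bandit problems this defect is repaired by \emph{small-loss bounds}, in which the loss of the best policy takes the place of the horizon. We determine to what extent the same repair is possible for stateful policies.

\subsection{The Model}

We use the model of \citet{FKT}, written with losses. An oblivious adversary fixes functions $\ell_1,\ldots,\ell_T$ from a finite set of actions to $[0,1]$. On round $t$ the player selects an action $X_t$, possibly at random, and observes $\ell_t(X_t)$. We write $\Loss=\E\sum_t\ell_t(X_t)$. The player knows $T\ge4$, and $\log$ is to base $2$.

\begin{definition}[stateful policy]
A \emph{stateful policy} consists of $S$ states, an initial state, an action for each state, and a rule that maps the current state and the observed loss to the next state. A policy is \emph{reactive} if its next action is a function of the last loss alone. A reactive policy over $S$ actions is a stateful policy with $S$ states.
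\end{definition}

The player is given a set $\Pi$ of $k\ge2$ policies with $S$ states each, and we put $N=kS$. Let $L^*$ be the smallest total loss of a policy in $\Pi$ that is followed from the first round.

\begin{definition}[degree]
For $\rho>1$, the \emph{degree} $d(\rho,N)$ is the infimum of all $d\ge0$ with the following property. For every $\Pi$ with $kS\le N$, some algorithm guarantees $\Loss\le\rho L^*+O(\log^dT)$ on all loss sequences. The hidden constant may depend on $\Pi$ and $\rho$.
\end{definition}

A simple restarting rule shows that $d(2N,N)=0$ (Lemma~\ref{lem:basic}). For smaller ratios it is not evident that the degree is finite.

\subsection{Main Results}

We give two upper bounds. Neither algorithm needs to know $L^*$. Below, $C$ is an absolute constant and $C_N$ depends only on $N$.

\begin{theorem}\label{thm:large}
For every $\Pi$ and $2\le\rho\le N$, there is an algorithm with
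\[
\Loss\le\rho L^*+C_N(\log T)^{C\log N/\log\rho}.
\]
\end{theorem}

\begin{theorem}\label{thm:near}
For every $\Pi$ and $0<\eps\le1$, there is an algorithm with
\[
\Loss\le(1+\eps)L^*+(\log T)^{C\eps^{-32}\log N}.
\]
\end{theorem}

The degree must grow with both $N$ and $1/\eps$, even for the simplest kind of policies.

\begin{theorem}\label{thm:lower}
Let $\rho>1$ and $S\ge(3\rho/(\rho-1))^2$. There are two reactive policies over $S$ actions, differing only in their first action, against which no algorithm guarantees $\Loss\le\rho L^*+O(\log^dT)$ with
\[
0\le d<\left\lfloor\frac{\log S}{48\log\rho}\right\rfloor .
\]
\end{theorem}

Together, the three theorems give
\begin{align*}
d(\rho,N)&=\Theta(\log N/\log\rho)&&\text{for }2\le\rho\le N^{1/100},\\
\Omega(\eps^{-1}\log N)\le d(1+\eps,N)&\le O(\eps^{-32}\log N)&&\text{for }\eps\le1/10,\ N\ge74/\eps^2 .
\end{align*}
They also locate the point at which small-loss bounds become possible.

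\begin{corollary}\label{cor:threshold}
Let $L(T)\to\infty$. Expected regret $o(L(T))$ can be guaranteed against every fixed $\Pi$, on all sequences with $L^*\le L(T)$, if and only if $\log L(T)/\log\log T\to\infty$.
\end{corollary}

\subsection{Discussion and Related Work}

For fixed $N$, \citet{FKT} bound the minimax regret between $\Omega(T/\log^{3/2}T)$ and $O(T\log\log T/\log^{1/4}T)$. Their upper bound is $o(L^*)$ only when $L^*$ is within a polylogarithmic factor of $T$. We know of no published small-loss bound for their model.

With full feedback the player can simulate every policy, and multiplicative weights gives loss $(1+\eps)L^*+O(\eps^{-1}\log k)$ \citep{LW}. Small-loss bounds are also known for multi-armed bandits \citep{AAGO}, for feedback graphs \citep{LST}, and for bandits with expert advice \citep{ABL}. In all these settings the degree is at most an absolute constant, whatever the accuracy and the number of policies. Guarantees of the same multiplicative form appear in work on combining online algorithms \citep{BB}, including with bandit access to those algorithms \citep{ACEPS}. There, an algorithm that is consulted reports its true current state, which is the information our player lacks.

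The dependence on $T$ has a simple source. A round in which nobody loses anything seems irrelevant, but many such rounds let the adversary distort time. A wrong policy can then imitate the losses of the best one at a moment when the best one is losing nothing. A horizon of $T$ rounds has room for a distortion by a factor of about $\log T$, and additional states allow these distortions to be nested.

\subsection{Our Techniques and Additional Related Work}

The algorithm of \citet{FKT} compares average rewards over blocks of equal length. For a multiplicative guarantee, blocks should instead be measured by the loss of the best policy, which is hidden. The player's own loss is not a substitute, since a wrong policy can run it up at will. We use \emph{deadlines}, which are rounds named in advance. The deadline lemma produces deadlines at which the hidden loss is roughly predictable. It controls their scale only up to a factor $\mathrm{polylog}(T)$, and the degree counts how many such scales are used.

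As in \citet{FKT}, the player guesses a policy and a state. The guess then faces tests with deadlines at increasing scales, and survives each with a probability that depends on its loss. This carries out one multiplicative-weights update per scale. Realizing weights through survival is familiar from \citet{AV} and \citet{GVW}. Our player holds only one guess and never sees the weights, so we normalize them by a feedback rule.

Ratios near one need a further idea. A guess may lose early and catch up before the deadline, and so harm a player who abandons it in between. We compete with a stronger benchmark that may change its state for a price. Every catch-up would improve this benchmark at a lower price, so catch-ups are rare at a random price. The benchmark is in the spirit of \citet{HW}. Choosing a scale at which a monotone quantity barely changes is the idea behind the local repetition lemma of \citet{FKT} and the selective prediction results of \citet{Dru} and \citet{QV}.

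The lower bound borrows from \citet{FKT} the device of permuting the actions on every round and writing the next action into the feedback. Its loss process is different and uses no random walk.

\subsection{Open Questions}

We have not optimized the power of $1/\eps$ in Theorem~\ref{thm:near}, and we do not determine its true value. In particular, for fixed $N$ and $L^*$ of order $T$, the bound of \citet{FKT} is better than ours. Also, our lower bound uses more states as $\eps$ decreases. We do not know whether $d(1+\eps,N)$ stays bounded as $\eps\to0$ with $N$ fixed.

\section{Proofs}

\subsection{The Deadline Lemma}

Fix \emph{costs} $c_1,\ldots,c_T\ge0$. Write $c(I)=\sum_{t\in I}c_t$ and $L=c([T])$. A random process cuts $[T]$ into consecutive nonempty intervals, called \emph{trials}. Trial $i$ starts on round $s_i$. The number of trials is $n$, and $\nb=\E n$. The following scheduler sees only the starting rounds.

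\begin{framed}
\noindent\textbf{Algorithm 1: the scheduler} (integer parameters $M\ge4$ and $D\ge\log T+2$)

\smallskip\noindent
Keep a partition of $[2^{\lceil\log T\rceil}]$ into dyadic intervals, initially with a single part. Every interval has a counter, initially $M$. When trial $i$ starts, let $I$ be the part containing $s_i$ and let $e$ be its counter.
\begin{itemize}
\item If $e\le D^8M$, announce the \emph{size} $e_i=e$ and the \emph{window} $W_i=I\cap[s_i,T]$. Otherwise announce $e_i=D^8M$ and $W_i=\emptyset$.
\item Increase the counter by one. With probability $1/(4e)$, split $I$ into its two halves (unless $|I|=1$).
\end{itemize}
\end{framed}

We regard the scheduler's coins, one for each interval and counter value, as tossed in advance. A trial is \emph{productive} if its cost is at least $1$ or it is the last trial. We assume the following.
\begin{quote}
$(*)$ Each trial is productive with probability at least $1/2$, conditioned on everything that precedes it and on all the coins of the scheduler.
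\end{quote}
This implies $\nb\le2(L+1)$. The trials that use the same part $I$ are consecutive, and we call them a \emph{stretch}. Let $y_i=c(W_i)/e_i$. This number is determined when trial $i$ starts, and it is nonincreasing along a stretch.

\begin{lemma}[Deadline lemma]\label{lem:deadline}
Under $(*)$, for all $0<\theta\le1\le v$:
\begin{enumerate}
\item[(a)] the expected number of stretches is at most $1+\nb/(2M)$;
\item[(b)] $\E\,\#\{i:y_i<\theta\}\le3\theta\nb+O(M+L/M+L/D)$;
\item[(c)] $\E\,\#\{i:y_i\ge v\}\le3L/v^{3/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A trial causes a split with probability at most $1/(4M)$, and a split creates two parts.

(b) By $(*)$, it suffices to count the productive trials with $y_i<\theta$ and double the result. We may omit the last trial of each stretch, at a price of $O(1+L/M)$. Each remaining trial lies inside its part $I$ and has cost at least $1$.

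Consider first those with a nonempty window, in a stretch of $r$ trials. They all lie in the window of the earliest one, so there are at most $\theta(M+r)$ of them. By (a), the expected sum over stretches is at most $\theta(M+3\nb/2)$.

An empty window occurs only in a dyadic interval whose coins allow its counter to exceed $D^8M$. A given interval has such coins with probability at most $(D^8)^{-1/4}=D^{-2}$. Each round lies in at most $D$ dyadic intervals, so the union of these intervals has expected cost at most $L/D$. This bounds the remaining trials.

(c) Condition on the history at the start of a trial $i$ with $y_i\ge v$. Put $e=e_i$ and $m=\lceil2ve\rceil$. Since $1-1/(4a)\ge(1-1/a)^{1/4}$, the next $m$ coins of its part all forbid a split with probability at least
\[
\Big(\frac{e-1}{e+m-1}\Big)^{1/4}\ge(4v)^{-1/4}.
\]
Given this, by $(*)$, with probability at least $1/2$ at least half of the trials $i,\ldots,i+m-1$ are productive (count nonexistent trials as productive). Suppose both events occur. If one of these trials contains the last round of $W_i$, the stretch covers $W_i$. Otherwise the stretch contains at least $m/2$ trials of cost at least $1$. In either case its total cost is at least $ve_i$.

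The trials with nonempty windows in a stretch have distinct positive integer sizes. Hence a stretch of cost $K$ has at most $K/v$ such trials with $ve_i\le K$. Summing over stretches gives $\frac12(4v)^{-1/4}\,\E\,\#\{i:y_i\ge v\}\le L/v$.
\end{proof}

\subsection{Improving an Algorithm by Tests}\label{sec:engine}

A \emph{node} is one of the $N$ pairs of a policy and a state. On each round a node has a loss, namely that of its action, and a successor, given by its transition rule. The player can \emph{follow} any node from any round onwards. A \emph{path} is a sequence of $T$ nodes. It \emph{jumps} on round $t$ if its next node is not the successor of its current one. At \emph{price} $\lambda$, its cost on round $t$ is the loss of its node, plus $\lambda$ if it jumps. Let $\OPT(\lambda)$ be the least total cost of a path. This function is nondecreasing and is at most $L^*$.

\begin{definition}[good algorithm]
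For $\rho,\lambda\ge1$, an algorithm is \emph{$(\rho,\lambda)$-good} if $\Loss\le\rho(\OPT(\lambda)+\lambda)$ on every loss sequence.
\end{definition}

By padding with zero losses, the guarantee also holds on any fixed interval at whose beginning the algorithm is started afresh.

\begin{lemma}\label{lem:basic}
There is a $(2N,1)$-good algorithm.
\end{lemma}

\begin{proof}
Follow a uniformly random node until its loss reaches $1$, and repeat. Each phase loses at most $2$. With probability $1/N$ it starts on an optimal path for price $1$. In that case, unless the phase is the last, the path pays at least $1$ during it. So the expected number of phases is at most $N(\OPT(1)+1)$.
\end{proof}

Now let $\B$ be $(\rho,\lambda)$-good. We measure losses and prices \emph{in units of $\lambda$}. Then $\B$ is $(\rho,1)$-good, and a round still has loss at most $1$. The improved algorithm has these parameters:
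\begin{itemize}
\item an integer $J\ge1$, and reals $U\ge8$ and $A\ge1$ with $\rho,A\le U^4$;
\item a distribution of \emph{budgets} $u\in[1,U]$;
\item a \emph{score} $\phi(u,x)\in[1/U,1]$, nonincreasing in $x$ and constant for $x\ge u$.
\end{itemize}
With $C_0$ a large absolute constant, set
\[
G=J/A,\qquad D=\lceil(JU)^{C_0}\log T\rceil,\qquad M_j=D^{9j},\qquad H=M_{J+1}.
\]

\begin{framed}
\noindent\textbf{Algorithm 2: testing}

\smallskip\noindent
For each \emph{level} $j\in[J]$, keep an independent scheduler with parameters $(M_j,D)$ and a number $\beta_j$, initially $1$. Repeat the following trial.
\begin{enumerate}
\item Obtain a size $e_j$ and a window $W_j$ from each scheduler. Draw a uniformly random node. Run test $1$ with probability $1/(Ge_1)$, and otherwise go to step 3.
\item \emph{Test $j$.} Draw a fresh budget $u$. Let $I_j$ be the shortest prefix of $W_j$ on which the node, followed from the start of the trial, loses at least $ue_j$. If there is none, let $I_j=W_j$. Follow the node until $I_j$ has been played (it may have been already). Let $xe_j$ be the loss on $I_j$, and put $\phi=\phi(u,x)$.

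If $j<J$, decide to run test $j+1$ next with probability $\beta_j\phi\,e_j/e_{j+1}$. In any case, then update
\[
\beta_j\gets\beta_j+\frac{e_j}{D^8M_j}(1-\beta_j\phi).
\]
\item When the tests stop, run $\B$ afresh until its loss reaches $4\rho$.
\end{enumerate}
\end{framed}

The update replaces $\beta_j$ by a convex combination of $\beta_j$ and $1/\phi$, so $\beta_j\in[1,U]$. Since $e_j/e_{j+1}\le1/D$, the probabilities are well defined. Windows end by round $T$, so the tests of the last trial are well defined too.

For the analysis, fix an optimal path for price $H$. Let $c_t$ be its costs, so that $L=\OPT(H)$. Consider the longest interval of cost less than $1$ that begins where step 3 begins. The expected loss of $\B$ on it is at most $2\rho$. By Markov's inequality, with probability at least $1/2$ step 3 either outlasts this interval or ends the game. Thus $(*)$ holds at every level.

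Call a quantity \emph{negligible} if its absolute value is at most $(JU)^{O(1)}(L+H)/D$, where the exponent is absolute and independent of $C_0$. We write $\approx$ and $\lesssim$ for equality and inequality up to a negligible additive term. We take $C_0$ so large that the finitely many negligible terms below are each at most $(L+H)/U$.

Subscripts $ij$ refer to trial $i$ and level $j$, and $\beta_{ij}$ is the value at the start of the trial. Besides $u,x,\phi$ and $\beta$, a test has the two unobserved values
\[
y=c(W_j)/e_j,\qquad x^\circ=\min\{c(I_j)/e_j,\,U\}.
\]
Note that $x\le u+1$, and that
\begin{equation}\label{eq:complete}
x<u\quad\text{implies}\quad x^\circ=\min\{y,U\}.
\end{equation}
For a quantity $f$ attached to tests, let $\av f$ be the expected sum of $e_{ij}f_{ij}$ over the tests that are run. Put $w_{ij}=Ge_{ij}$ if test $j$ of trial $i$ is run and $w_{ij}=0$ otherwise, so that $\av f=G^{-1}\E\sum_{i,j\le J}w_{ij}f_{ij}$. Also put $w_{i,J+1}=w_{iJ}\beta_{iJ}\phi_{iJ}$.

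The next lemma shows that the weights $w_{ij}$ locally average to $1$. Call a sequence $f_i$ \emph{$j$-slow} if $f_i$ is determined when trial $i$ starts, $|f_i|\le(JU)^{O(1)}$, and
\[
\E\sum_{i<n}|f_{i+1}-f_i|\le(JU)^{O(1)}(1+L/M_j).
\]

\begin{lemma}\label{lem:transfer}
If $j\le J+1$ and $f$ is $j$-slow, then
\[
\Big|\E\sum_i(w_{ij}-1)f_i\Big|\le(JU)^{O(1)}(L+M_j)/D .
\]
For $j\le J$, the sequence $\ln\beta_{ij}$ is $j$-slow, and so is any monotone function of $y_{ij}$ bounded by $(JU)^{O(1)}$.
\end{lemma}

\begin{proof}
At the start of trial $i$, the conditional mean of $w_{i1}$ is $1$. After test $h$, that of $w_{i,h+1}$ is $w_{ih}\beta_{ih}\phi_{ih}$. The update rule therefore gives
\[
\E\sum_if_i(w_{i,h+1}-w_{ih})=-GD^8M_h\,\E\sum_if_i(\beta_{i+1,h}-\beta_{ih}).
\]
Summation by parts bounds the last sum in absolute value by $U(2\max_i|f_i|+\sum_i|f_{i+1}-f_i|)$. For $h<j$ we have $D^8M_h\le M_j/D$. Summing over $h<j$ proves the first claim.

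The variation of $\ln\beta_{ij}$ is at most that of $\beta_{ij}$, which is at most $U\sum_iw_{ij}/(GM_j)$. The first claim with $f=1$ bounds its expectation as required. A monotone function of $y_{ij}$ is monotone along each stretch, so it is slow by Lemma~\ref{lem:deadline}(a).
\end{proof}

\begin{proposition}\label{prop:engine}
For $0<\theta\le1\le v$, Algorithm 2 satisfies
\begin{gather}
\av1\approx\av{\beta\phi}\approx A\nb\lesssim2AL,\label{eq:mass}\\
\av{\ind{y<\theta}}\lesssim3\theta A\nb,\qquad\av{\ind{y\ge v}}\lesssim3AL/v^{3/4},\label{eq:tails}\\
\av{\ln\beta+\ln\phi(u,y)}\lesssim A\nb\,(\ln N)/J,\label{eq:mw}\\
\av{x^\circ}\lesssim L,\qquad\Loss\le\av x+5\rho\nb.\label{eq:loss}
\end{gather}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:transfer} with $f=1$ gives \eqref{eq:mass}. Together with Lemma~\ref{lem:deadline}(b,c), it gives \eqref{eq:tails}.

For \eqref{eq:mw}, let $\psi(y)=\E_u\ln\phi(u,y)$, a monotone function, and let $P_i=\prod_j\beta_{ij}\exp\psi(y_{ij})$. With probability $1/N$, trial $i$ draws the node of the optimal path. Suppose it does. If the path has no jump in the window of a test, then $x\le y$. If it has one, then $y\ge H/e_{ij}\ge U$. Either way $\phi(u,x)\ge\phi(u,y)$. The budgets are independent, so by Jensen's inequality the conditional mean of $w_{i,J+1}$ at the start of the trial is at least $P_i/N$. Using $\ln P\le\ln N+P/N-1$, we obtain
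\[
\E\sum_{i,j}\big(\ln\beta_{ij}+\psi(y_{ij})\big)\le\nb\ln N+\E\sum_i(w_{i,J+1}-1)\approx\nb\ln N .
\]
The summands on the left are $j$-slow. Inserting the weights and dividing by $G$ gives \eqref{eq:mw}.

If $j$ is the last test run in a trial, then $e_jx^\circ_j$ is at most the cost of the trial. The earlier tests contribute at most $2Ue_j/D$ in total. Hence $\av{x^\circ}\le L+(2U/D)\av1\approx L$. Finally, the loss of a trial is at most $\sum_je_jx_j$ during its tests and at most $4\rho+1$ in step 3.
\end{proof}

\subsection{Upper Bound for Large Ratios}

Here a test is either passed or failed, and failure is penalized heavily.

\begin{lemma}\label{lem:coarse}
There is an absolute constant $\rho_0$ such that for $\rho_0\le\rho\le2N$, a $(\rho,\lambda)$-good algorithm yields a $(\rho^{7/8},\lambda H)$-good one, where $H\le(\rho\log N\log T)^{O(\log N/\log\rho)}$.
\end{lemma}

\begin{proof}
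Take $U=\rho^{1/4}$, $A=U^3$ and $J=\lceil8\ln N/\ln U\rceil$. The budget is always $U$. The score is $1$ if $x<U$ and $1/U$ otherwise. By \eqref{eq:mw} and \eqref{eq:tails},
\[
\av{\log_U\beta}\lesssim\av{\ind{y\ge U}}+A\nb/8\lesssim3AL/U^{3/4}+A\nb/8 .
\]
Convexity of $t\mapsto U^t$ gives $\beta/U\le1/U+\log_U\beta$. With $\theta=1/(24U)$, it follows from \eqref{eq:complete} that every test satisfies
\[
\beta\phi\le\frac\beta U+U\ind{x<U}\le\frac18+\log_U\beta+U\ind{y<\theta}+\frac U\theta x^\circ .
\]
Summing over tests and applying Proposition~\ref{prop:engine},
\[
A\nb\lesssim\tfrac38A\nb+3AL/U^{3/4}+24U^2L .
\]
Thus $\nb\lesssim54L/U^{3/4}$. Since $x\le2U$, we conclude that
\[
\Loss\lesssim(2UA+5\rho)\nb\lesssim378\rho^{13/16}L .
\]
For large $\rho_0$ this gives $\Loss\le\rho^{7/8}(L+H)$, which is the claim in units of $\lambda$.
\end{proof}

Let $\rho\ge\rho_0$. Starting from Lemma~\ref{lem:basic}, apply Lemma~\ref{lem:coarse} to the ratios $(2N)^{(7/8)^i}$ for as long as they exceed $\rho$. There are $O(\log\log N)$ applications, if any. Their exponents form a geometric sequence with sum $O(\log N/\log\rho)$. We obtain a $(\rho,\lambda)$-good algorithm with
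\begin{equation}\label{eq:lambda}
\lambda\le(\log2N)^{O(\log N)}(\log T)^{O(\log N/\log\rho)} .
\end{equation}
This proves Theorem~\ref{thm:large} for $\rho\ge\rho_0$. For $2\le\rho<\rho_0$ it follows from Theorem~\ref{thm:near} with $\eps=1$, which we prove next.

\subsection{Upper Bound for Ratios Near One}

Let $\B$ be $(\rho_0,\lambda)$-good, and again use units of $\lambda$. Take
\[
A=60\rho_0/\eps,\qquad U=(21A/\eps)^{4/3},\qquad\eta=U^{-4},\qquad J=\lceil\eta^{-2}\ln N\rceil .
\]
The budget is $U$ with probability $U^{-2}$ and $1$ otherwise. Only the rare long tests are scored:
\[
\phi(u,x)=\exp(-\eta z(u,x)),\qquad z(u,x)=\ind{u=U}\min\{x,U\}/U .
\]
Let $Ye_j$ be the loss of the tested node on the entire window $W_j$. Since the adversary is oblivious, $Y$ is determined before the budget is drawn. We first show that the tested nodes do well on entire windows.

\begin{lemma}\label{lem:windows}
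$\av{\min\{Y,U\}-\min\{y,U\}}\lesssim4AL/U$.
\end{lemma}

\begin{proof}
Here $0\le\ln\beta\le\eta$, so $|\ln(\beta\phi)|\le\eta$ and $\beta\phi-1\le\ln(\beta\phi)+\eta^2$. By \eqref{eq:mass} and then \eqref{eq:mw},
\[
\eta\av{z(u,x)}\lesssim\av{\ln\beta}+\eta^2A\nb\lesssim\eta\av{z(u,y)}+2\eta^2A\nb .
\]
Hence $\av{z(u,x)-z(u,y)}\lesssim4\eta AL$. Now $z(u,x)=z(u,Y)$. Averaging over $u$ shows that the left side is $U^{-3}$ times the quantity in the lemma.
\end{proof}

The player pays only for a prefix of the window, so we must rule out nodes that make up for a bad prefix afterwards. Define the \emph{gain} of an interval $I$ to be $c(I)$ minus the least loss of a node followed throughout $I$. Let $Z_j$ be the union of all intervals $K$ that contain a subinterval of gain at least $\max\{M_j,c(K)\}/U^2$. Put $\Delta=\OPT(H)-\OPT(1)$.

\begin{lemma}\label{lem:catchup}
$\av{\ind{s_i\in Z_j}}\lesssim8AU^2\Delta$.
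\end{lemma}

\begin{proof}
Consider disjoint intervals, each of gain at least $4$. Reroute the optimal path through the best node on each of them, adding at most two jumps per interval. At price $1$, the new path costs at most $L$ minus half the total gain. So the total gain is at most $2\Delta$.

A minimal cover of $Z_j$ by its defining intervals splits into two families of disjoint intervals. As $M_j/U^2\ge4$, we get $c(Z_j)\le4U^2\Delta$.

Every maximal interval of $Z_j$ has cost at least $M_j/U^2$, so there are at most $U^2L/M_j$ of them. In particular, $\ind{s_i\in Z_j}$ is $j$-slow. Of the productive trials that start in a maximal interval, all but possibly one lie inside it and have cost at least $1$. By $(*)$, the expected number of trials that start in $Z_j$ is at most $2c(Z_j)+2U^2L/M_j$. Now apply Lemma~\ref{lem:transfer} and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:fine}
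$\Loss\le(1+5\eps)L+32AU^3\Delta+H$.
\end{lemma}

\begin{proof}
Let $x_1$ and $x_1^\circ$ be the values that $x$ and $x^\circ$ would take with budget $1$. Then $x_1\le2$, and $x-x^\circ\le x_1-x_1^\circ+2U\ind{u=U}$. We claim that every test satisfies
\begin{equation}\label{eq:prefix}
x_1-x_1^\circ\le\min\{Y,U\}-\min\{y,U\}+\frac1U+2\cdot\ind{y\ge U/2}+2U\ind{s_i\in Z_j}.
\end{equation}
This is immediate if $s_i\in Z_j$ or the window is empty. Otherwise, every subinterval of the window has gain at most $e_j\max\{1,y\}/U^2$. There are two cases.
\begin{itemize}
\item If $y\ge U/2$, apply this bound to the entire window. It gives $Y\ge(1-U^{-2})y$, so $\min\{Y,U\}\ge\min\{y,U\}-1/U$, and \eqref{eq:prefix} follows.
\item If $y<U/2$, apply it to the part of the window that remains after the test with budget $1$. It gives $Y\ge y+x_1-x_1^\circ-1/U$. The right side is at most $U$, so \eqref{eq:prefix} follows again.
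\end{itemize}
Summing over tests, and using Proposition~\ref{prop:engine} and Lemmas~\ref{lem:windows} and~\ref{lem:catchup},
\[
\av x\lesssim L+\frac{10AL}U+\frac{6AL}{(U/2)^{3/4}}+16AU^3\Delta\le(1+\eps)L+16AU^3\Delta .
\]

It remains to bound the loss of $\B$. By \eqref{eq:complete}, every test has $x+x^\circ\ge\min\{y,1\}$. Taking $\theta=1/6$ in \eqref{eq:tails} gives $A\nb/12\lesssim\av x+L$, that is, $5\rho_0\nb\lesssim\eps(\av x+L)$. By \eqref{eq:loss}, $\Loss\lesssim(1+4\eps)L+32AU^3\Delta$. The negligible term is at most $\eps(L+H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
We may assume $N\le T$, since otherwise the additive term exceeds $T$. By \eqref{eq:lambda}, there is a $(\rho_0,\lambda_0)$-good algorithm $\B$ with $\lambda_0\le(\log T)^{O(\log N)}$. It is also $(\rho_0,\lambda_r)$-good for $\lambda_r=\lambda_0H^r$. Let $R=\lceil32AU^3/\eps\rceil$. Draw $r$ uniformly from $\{0,\ldots,R-1\}$, and run Algorithm 2 in units of $\lambda_r$. In the original units, Lemma~\ref{lem:fine} bounds the expected loss given $r$ by
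\[
(1+5\eps)L^*+32AU^3\big(\OPT(\lambda_{r+1})-\OPT(\lambda_r)\big)+\lambda_R .
\]
The middle term telescopes, and its average over $r$ is at most $\eps L^*$. Moreover, $R=O(\eps^{-10})$, $J=O(\eps^{-64/3}\log N)$ and $\log D=O(\log(2/\eps)\log\log T)$. Therefore $\lambda_R=\lambda_0D^{9(J+1)R}\le(\log T)^{O(\eps^{-32}\log N)}$. Replacing $\eps$ by $\eps/6$ completes the proof.
\end{proof}

\subsection{Lower Bound}

We prove the following more explicit statement.

\begin{proposition}\label{prop:lower}
Let $\gamma>0$, let $J\ge1$ be an integer, and let $S\ge3(1+2/\gamma)(1+\gamma)^{3J}$. Let $\delta$ be the largest power of two not exceeding $1/(1+3\gamma)$. There are two reactive policies over $S$ actions, differing only in their first action, with the following property. For all integers $m\ge4J$ and $T>(8Jm+2)^{Jm}$ and every algorithm, some loss sequence has
\[
L^*\le\delta m^J+1\qquad\text{and}\qquad\Loss\ge(1+\gamma/4)\,\delta m^J-1 .
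\]
\end{proposition}

We construct a random loss sequence, in which the rare losses of the best policy are placed by a recursive structure of frames.

\paragraph{Frames.}
Let $K=4Jm$. A \emph{frame} of type $(j,r)$, with \emph{level} $j\in[J]$ and \emph{step} $r\in[m]$, is an interval divided into equal \emph{slots} $0,\ldots,K$. One of the slots $1,\ldots,K$, chosen uniformly and independently for each frame, is its \emph{true slot}. The slot just before it is its \emph{false slot}. The true slot consists of the following, in order:
\begin{itemize}
\item a frame of type $(j-1,1)$ if $j>1$, or a single round, called a \emph{leaf}, if $j=1$;
\item a frame of type $(j,r+1)$, if $r<m$.
\end{itemize}
A frame of type $(J,1)$ begins on round $2$. Frames are nested to depth at most $Jm$, so it has length at most $(2K+2)^{Jm}<T$. It contains $m^J$ leaves. We identify frames and leaves by their places in the recursion, so that only their positions in time are random. False slots are pairwise disjoint and contain no leaves.

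\paragraph{Tracks.}
There are $S$ \emph{tracks}. On each round a track has a loss and a successor, which is the track itself unless stated otherwise.
\begin{itemize}
\item The \emph{reference} track loses $\delta$ on every leaf and $0$ elsewhere.
\item Each level $j$ has $q=\lceil\gamma\rceil+2$ groups of $g_j$ tracks, indexed modulo $q$. These tracks lose as the reference does, with one exception. In the false slot of a frame of type $(j,r)$, the level-$j$ tracks outside group $r$ receive a shifted \emph{copy} of the reference's losses in the true slot. On the last round of that false slot, their successor is a junk track.
\item All other tracks are \emph{junk}, and lose $1$ on every round.
\end{itemize}
On round $1$, the successor of every track other than the reference is junk.

Let $N_j$ count the reference and the tracks of level at least $j$. Thus $N_{J+1}=1$, and we set $g_j=\lceil\gamma N_{j+1}\rceil+1$. Then $N_j+2/\gamma\le(1+q\gamma)(N_{j+1}+2/\gamma)$ and $1+q\gamma\le(1+\gamma)^3$. Hence $N_1\le S/3$, and at least $(S+1)/2$ tracks are junk.

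\paragraph{Policies.}
On each round after the first, assign the tracks to the actions by an independent uniformly random bijection. On round $1$, assign the reference to action $1$ or $2$ uniformly at random, and the other tracks arbitrarily. The loss of an action is that of its track plus $2^{-a}$ (minus $2^{-a}$ for junk). Here $a$ is the least integer with $2^{-a}<\min\{\delta,1/T\}$ that is congruent modulo $S$ to the action assigned to the successor on the next round.

Both policies read the position of the last nonzero binary digit of the loss, and play that action modulo $S$. They begin with actions $1$ and $2$, respectively. One of them follows the reference, so $L^*\le\delta m^J+1$. From now on we ignore the perturbations, which change any total by at most $1$.

The action that the player decodes is uniform and independent of the past, and the rest of the next bijection remains uniform. We may therefore treat the decoded actions as part of her internal randomness. On each round she either \emph{stays}, moving to the successor, or \emph{switches}, moving to a uniformly random other track. A switch lands in a given set of $b$ tracks with probability between $(b-1)/(S-1)$ and $b/(S-1)$.

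With probability at least $1/2$, independently of the frames, she misses the reference on round $1$. Condition on this event, and fix her internal randomness. She can now leave the junk tracks only by switching.

Call a leaf \emph{typical} if at every level it lies in a frame of step $2$. There are $(m-1)^J\ge\frac34m^J$ typical leaves. For a leaf $\ell$ in a frame $F$, let $\mathcal A(F,\ell)$ be the event that the following all hold:
\begin{itemize}
\item the player is not on junk at $\ell$;
\item $F$ is the outermost frame containing $\ell$ that begins no earlier than her last switch up to $\ell$;
\item the true slot of $F$ is not slot $K$.
\end{itemize}

\begin{lemma}\label{lem:shift}
If $\ell$ is typical, the player pays for the copy of $\ell$ in the false slot of $F$ with probability at least $\gamma\Pr(\mathcal A(F,\ell))$.
\end{lemma}

\begin{proof}
Let $F$ have type $(j,r)$. Fix a choice $\omega$ of all true slots in which that of $F$ is not $K$. Let $\omega'$ move the true slot of $F$, with its contents, one place to the right. This map is injective and preserves probabilities. The two instances agree before $F$, and the true slot of $F$ in $\omega$ is its false slot in $\omega'$.

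Let $t$ be the round of $\ell$ in $\omega$. Fix a round $s$ no later than the first round of $F$, and later than the first round of its parent, if it has one. Fix also a history that ends with a decision to switch on round $s$. This history has the same probability in both instances.

A track entered on round $s$ that is not junk by round $t$ shows exactly the reference's losses in between. So $\mathcal A(F,\ell)$ can occur with last switch $s$ only if the player, when shown these losses, stays through round $t$. Assume that she does.

Call a track entered on round $s$ a \emph{survivor} if in $\omega$ it is not junk by round $t$. Call it an \emph{impostor} if it receives no copy and does not become junk before $F$, and receives the copy in $F$. In $\omega'$, an impostor shows on $[s,t]$ exactly what the reference shows in $\omega$. A player who lands on it therefore stays, and pays for the copy of $\ell$. We claim that
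\begin{equation}\label{eq:count}
\#\text{impostors}-1\ge\gamma\cdot\#\text{survivors}.
\end{equation}

No track of level $h<j$ survives. Indeed, $\ell$ lies in frames of types $(h,1)$ and $(h,2)$ inside $F$, and their false slots together send all level-$h$ tracks to junk. Between round $s$ and the beginning of $F$, the only possible false slot of level $j$ is that of the parent of $F$. There are two cases.
\begin{itemize}
\item Suppose $r>1$ and the parent's false slot ends on round $s$ or later. Of the level-$j$ tracks, only group $r-1$ reaches $F$. There are $g_j$ impostors and at most $N_{j+1}$ survivors.
\item Otherwise all groups reach $F$. There are $(q-1)g_j$ impostors and at most $g_j+N_{j+1}$ survivors.
\end{itemize}
Since $g_j-1\ge\gamma N_{j+1}$ and $q-1\ge\gamma+1$, both cases give \eqref{eq:count}. Thus landing on an impostor in $\omega'$ is at least $\gamma$ times as likely as landing on a survivor in $\omega$. The resulting events in $\omega'$ are disjoint for different histories and rounds $s$, because $s$ is the last switch up to the copy. Summing over these and over $\omega$ proves the lemma.
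\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Under our conditioning, let $V$ be the expected number of rounds spent on junk, and $\Phi$ the expected number of copied leaves paid for. A switch lands on junk with probability at least $1/2$, so the expected number of switches is at most $2V$.

For a given leaf, with probability at least $1-Jm/K=3/4$ no frame containing it has true slot $K$. In that case one of three things happens:
\begin{itemize}
\item the player is on junk at the leaf;
\item her last switch came after the beginning of the innermost frame containing the leaf, which is then the first leaf at or after that switch;
\item one of the events $\mathcal A(F,\ell)$ occurs.
\end{itemize}
Summing over typical leaves and using Lemma~\ref{lem:shift}, we get $m^J/2\le3V+\Phi/\gamma$.

No track ever loses less than the reference. The excess is at least $1-\delta\ge3\gamma\delta$ on a junk round, and is $\delta$ on a copied leaf. So the expected excess is at least $\gamma\delta m^J/2$ under our conditioning, and at least $\gamma\delta m^J/4$ without it. Some fixed sequence in the support attains this bound.
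\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\gamma=8(\rho-1)$ and $J=\lfloor\log S/(48\log\rho)\rfloor$, which we may assume is positive. Since $1+\gamma\le\rho^8$, we have $(1+\gamma)^{3J}\le\sqrt S$. Also $3(1+2/\gamma)\le3\rho/(\rho-1)\le\sqrt S$. For large $T$, Proposition~\ref{prop:lower} applies with $m=\Theta(\log T/(J\log\log T))$, and gives
\[
\Loss-\rho L^*\ge(\rho-1)\delta m^J-\rho-1=(\log T)^{J-o(1)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Write $L=L(T)$. If $\log L/\log\log T\to\infty$, apply Theorem~\ref{thm:near} with
\[
\eps=(2C\log N\log\log T/\log L)^{1/32}.
\]
The regret is at most $\eps L+\sqrt L=o(L)$. Otherwise there is an integer $J$ such that $L\le(\log T)^{J-1}$ for infinitely many $T$. For large such $T$, apply Proposition~\ref{prop:lower} with $\gamma=1$, $\delta=1/4$ and $m=\lfloor L^{1/J}\rfloor$. The two policies depend only on $J$. We obtain $L^*\le L$ and regret at least $(1/16-o(1))L$.
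\end{proof}

\end{document}
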